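# What Token-Level Generalization Bounds Certify About Fresh Documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best compression bounds for large language models (LLMs) divide the size of the model by the number of training tokens. In exchange, they only control predictions made in contexts from the training set. We determine what a low training loss and a short code imply about *fresh* documents, with no assumption on how the tokens of a document depend on each other. Call the training loss plus the code length per token the *certificate* of a model. Suppose that a run saves $M$ checkpoints, each certified on its latest $n$ training documents. From the checkpoints alone, we construct a predictor whose population loss is $O(n^{1/(M+1)})$ times the certificate, and we prove that this order is optimal for all $n$ and $M$. The factor tends to one exactly when $M/\log n\to\infty$. In particular, a single model can have a token-level bound near zero while every predictor built from its weights is essentially guessing at random. Nevertheless, we show that a single model can always stand in for its training data: a certificate within $\varepsilon$ of the entropy multiplies fresh fine-tuning data by a factor of order $1/\varepsilon$, and this order is also optimal.

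## 1 Introduction

Compression explains generalization when the model is small relative to its training set. If that set is measured in independent documents, the model must be compressed so severely that it stops producing fluent text [14]. Lotfi et al. [15] used martingales to measure it in tokens, and obtained non-vacuous bounds for models with 70 billion parameters. Finzi et al. [7] sharpened the concentration inequality, and Qiu et al. [17] shortened the code to reach the current state of the art.

All three token-level results bound the loss on a resampled next token *in a training context*. The quantity of ultimate interest is the loss on a new document. Lotfi et al. [15] support the link between the two empirically, and close by asking for bounds that exploit both the independence between documents and the many tokens within them.

The obstacle is that a model with several bits per training document can recognize those documents and behave differently elsewhere. It is natural to expect that such a model must still *contain* useful knowledge, since it is far too small to store the text that it predicts. We therefore ask how well fresh documents can be predicted from the trained weights, by any method, once the data have been discarded. Our contributions are as follows:

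- In Section 4.1, we answer this question up to an absolute constant, for every number of checkpoints (Table 1). With slightly more than $\log n$ checkpoints, we obtain a bound on the population risk whose complexity term is divided by the number of tokens.
- In Sections 4.2 and 4.3, we show that any learner with access to samples from the training corpus can be imitated using only the model. The cost is the excess of the certificate over the entropy. This bound holds with high probability for all models at once.
- In Section 5, we construct models with nearly perfect token-level bounds whose weights reveal essentially nothing about a fresh document. A bound of the requested kind for the trained model itself is therefore impossible without further assumptions.

| Checkpoints $M$ | Worst-case ratio of the best fresh-document loss to the certificate |
|---|---|
| $1$ | $\Theta(\sqrt n)$ |
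| any $M$ | $\Theta(n^{1/(M+1)})$ |
| $\Theta(\log n)$ | bounded, and bounded away from $1$ |
| $\omega(\log n)$ | $1+o(1)$ |

**Table 1: The strength of a token-level certificate.** The upper bounds do not depend on the document length, the vocabulary or the architecture.

## 2 Related Work

**Generalization with dependent tokens.** Population bounds that benefit from the length of a sequence typically assume mixing or Markov structure [12, 13, 16]. Chen et al. [5] allow arbitrary dependence. Their main bound concerns the coverage of maximum likelihood in a well-specified class, and divides complexity by the number of sequences. Given the raw corpus, a progressive Bayesian mixture achieves the certificate [3], but it relearns from the data and says nothing about what the trained model contains.

**Learning from the outputs of an estimator.** The closest work is that of Foster et al. [8], who convert fixed-design estimators into online predictors in a well-specified model with adversarial covariates. They also prove that the latest estimator alone is insufficient, and establish a computational barrier. Their learner receives a new estimator after every observation, together with all past covariates, which for text would reveal the corpus. Our learner sees no training text, our class may be misspecified, and we determine how many estimators are needed.

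**Synthetic data and transfer.** Our construction averages a learner over synthetic datasets. Such averaging appears in Wilde et al. [18], and requential coding also trains on self-generated data [17]. Our analysis uses Finner's inequality [6], in the role of Han's entropy inequality [10], and Barron's no-hypercompression argument [2]. Hernandez et al. [11] observed empirically that pretraining multiplies fine-tuning data.

**Secret sharing.** Our lower bound is inspired by conditional disclosure of secrets [9], particularly its amortized form for long secrets [1]. Random polynomials and their derivatives are established tools in key distribution and private information retrieval [4, 19].

## 3 Background

**Documents and models.** We write $\log$ for $\log_2$. A document is an element of $\mathcal X=\{1,\dots,V\}^L$, with $V\ge2$. A *source* $P$ is an arbitrary distribution on $\mathcal X$. A corpus $D=(x_1,\dots,x_n)$ contains $m=nL$ tokens. Each model $h$ in a countable class defines a positive distribution $p_h$ on $\mathcal X$ and has a code length $K(h)$, where $\sum_h2^{-K(h)}\le1$.

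**Risks and certificates.** Define
$$
\hat R_D(h)=-\frac1m\sum_{a=1}^n\log p_h(x_a),\qquad C_D(h)=\hat R_D(h)+\frac{K(h)}m,\qquad R(g)=-\frac1L\,\mathbb E_{Y\sim P}\log g(Y).
$$
These are the training loss, the certificate, and the population risk of a distribution $g$ on $\mathcal X$. Every such $g$ is a next-token predictor through its conditionals. Random guessing has risk $\log V$.

**Token-level bounds.** Suppose that each next-token prediction is mixed with the uniform distribution at weight $\alpha$. For $\Delta=\log(1+(1-\alpha)V/\alpha)$, Lotfi et al. [15] show that with probability $1-\delta$, the risk in training contexts is at most
$$
\hat R_D(h)+\Delta\sqrt{\frac{K(h)\ln2+\ln(1/\delta)}{2m}}. \tag{1}
$$
The certificate is at most (1) whenever $K(h)/m\le\Delta^2(\ln 2)/2$. Our upper bounds use the certificate, and the models of Section 5.1 make both quantities small.

## 4 Fresh-Document Generalization Bounds

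### 4.1 A Sharp Bound from Checkpoints

A training run reads shards $D_1,\dots,D_M$ of $n$ documents each, all drawn independently from $P$. After shard $j$ it saves a checkpoint $h_j$, which may be any randomized function of $D_1,\dots,D_j$. The code $K_j$ used for $h_j$ may depend on $h_1,\dots,h_{j-1}$. Set
$$
c_j=\mathbb E\big[\hat R_{D_j}(h_j)+K_j(h_j)/m\big].
$$
This is a training quantity: $h_j$ is evaluated on a shard that it has already fitted.

A *decoder* maps $(h_1,\dots,h_M)$ to a distribution $g$ on $\mathcal X$. It knows the model class and the codes, but neither the source nor the data. Let $\Gamma(n,M)$ be the infimum of the numbers $\Gamma$ with the following property. For every $V$, $L$, class and choice of codes, some decoder satisfies
$$
\mathbb E\,R(g)\le\Gamma\cdot\max_jc_j
$$
for all sources and all training algorithms.

**Theorem 1.** *Let $n\ge2$ and $M\ge1$.*

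*(a) We have*
$$
\tfrac15\,n^{1/(M+1)}\le\Gamma(n,M)\le24\,n^{1/(M+1)}.
$$

*(b) For $M\ge\log n$, we have $\Gamma(n,M)\le1+O\big(\sqrt{(\log n)/M}\big)$ with an absolute constant. As $n\to\infty$, $\Gamma(n,M)\to1$ if and only if $M/\log n\to\infty$.*

*(c) For $M\ge2+\ln n$, there is a decoder that satisfies*
$$
\mathbb E\,R(g)\le\mathbb E\Bigg[\frac1M\sum_{j=1}^M\hat R_{D_j}(h_j)+\frac{\sum_jK_j(h_j)}{Mm}\Bigg]+6\log V\sqrt{\frac{2+\ln n}{M}} \tag{2}
$$
*for every source and training algorithm for which the expectation on the right is at most $\log V$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Interpretation.** In (2), both the contexts and the next tokens are fresh, and the total code length is divided by the total number of tokens $Mm$. The number of documents appears only inside a logarithm. A code for the whole training trajectory pays nothing extra for checkpoints. For example, if the teacher in requential coding [17] makes one pass through the data, then $\sum_jK_j(h_j)$ can be taken to be the code length of the final student.

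### 4.2 Substituting a Model for Its Training Data

All our upper bounds come from one construction. Fix sample sizes $1\le s_1\le\dots\le s_T\le n$. Consider a learner that predicts documents $y_1,\dots,y_T$ in order. At step $i$ it receives a list $z$ of $s_i$ training documents and uses a positive predictor $f_i(y\mid z,y_{<i})$.

We imitate this learner using a model $p$ in place of the corpus. We maintain a distribution $\pi_i$ over imagined lists $z\in\mathcal X^{s_i}$, starting from $\pi_1=p^{\otimes s_1}$. With $s_{T+1}=n$, step $i$ has three parts:

1. **Predict** with $g_i(y\mid y_{<i})=\sum_z\pi_i(z)f_i(y\mid z,y_{<i})$.
2. **Reweight** by setting $\pi_i^+(z)=\pi_i(z)f_i(y_i\mid z,y_{<i})/g_i(y_i\mid y_{<i})$.
3. **Extend** from length $s=s_i$ to $s'=s_{i+1}$ by setting
$$\pi_{i+1}(z_1,\dots,z_{s'})\propto\prod_{a=1}^{s'}\pi_i^+(z_a,\dots,z_{a+s-1})^{1/s},$$
with indices taken modulo $s'$.

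Write $\pi(\cdot\mid y_{\le T})=\pi_{T+1}$ for the final distribution on $\mathcal X^n$. Below, $Z$ denotes an ordered sample without replacement from $D$, of the length required by the expression in which it appears.

**Lemma 2.** *For every corpus $D$ and all $y_1,\dots,y_T$,*
$$
\sum_{i=1}^T\frac1{s_i}\,\mathbb E_Z\log\frac{f_i(y_i\mid Z,y_{<i})}{g_i(y_i\mid y_{<i})}-\frac1n\,\mathbb E_Z\log\pi(Z\mid y_{\le T})\le-\frac1n\sum_{a=1}^n\log p(x_a).
$$

Whenever the imitation predicts worse than the learner, its description of the hidden corpus improves. The extension step preserves that progress, so a single budget pays for errors at all sample sizes.

### 4.3 A Single Certified Model Multiplies Fresh Data

Let $g_i^h$ denote the construction applied to $p=p_h$. For random documents $Y_1,\dots,Y_T$ independent of $D$, define
$$
R_i(g^h)=-\tfrac1L\,\mathbb E_Y\log g_i^h(Y_i\mid Y_{<i}),\qquad R_i(f;D)=-\tfrac1L\,\mathbb E_{Y,Z}\log f_i(Y_i\mid Z,Y_{<i}).
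$$

**Theorem 3.** *Let $D$ have any law $\mathbf P$ on $\mathcal X^n$, and put $\hat H=-\frac1m\log\mathbf P(D)$. Let $(Y_1,\dots,Y_T)$ have any law and be independent of $D$. With probability at least $1-\delta$ over $D$, every model $h$ satisfies*
$$
\sum_{i=1}^T\frac{R_i(g^h)-R_i(f;D)}{s_i}\le\hat R_D(h)-\hat H+\frac{K(h)+\log(1/\delta)}m. \tag{3}
$$
*For any training algorithm, (3) also holds in expectation without the term $\log(1/\delta)$.*

The fresh documents may come from a different task, and the construction uses only the probabilities $p_h$. We describe two consequences when all documents are independent draws from $P$. Let $H$ be the entropy of $P$ per token, and let $\varepsilon=\mathbb E\,C_D(h)-H$.

**Multiplying data.** Take any learner, and let $r(i)$ be its expected risk on the $i$-th document after reading $i-1$ others. Fix an integer $k\ge2$, set $s_i=(k-1)i$, and let $f_i$ run the learner on all $ki-1$ available documents. The learning curve $r^h$ of the imitation satisfies
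$$
\sum_{i\le n/(k-1)}\frac{r^h(i)-r(ki)}i\le(k-1)\,\varepsilon. \tag{4}
$$
The left side is the net area, on a logarithmic axis, between the curve obtained with the model and the curve obtained with $k$ times more data. It is at most a small constant for $k$ up to a small multiple of $1/\varepsilon$.

**Prediction without fine-tuning.** Taking $T=1$ gives
$$
r^h(1)\le r(s+1)+s\,\varepsilon\qquad(1\le s\le n). \tag{5}
$$
Suppose that the learner obeys a data scaling law $r(s+1)\le H+As^{-\beta}$. Then a suitable choice of $s$ turns a single model into a predictor with excess population risk at most $\min_{s\le n}(As^{-\beta}+s\varepsilon)$.

## 5 Certified Models That Cannot Predict Fresh Documents

### 5.1 An Information-Theoretic Construction

Our source holds a hidden polynomial in $n+1$ variables. A document lists a random direction and the $M$-th derivative of the polynomial in that direction. Any $n$ directions lie in a hyperplane, and the model stores the polynomial on that hyperplane. This determines most of each training document. A fresh direction, however, crosses the hyperplane, and the values of a polynomial on $M$ hyperplanes say nothing about its $M$-th derivative across them.

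**Theorem 4.** *Fix $V\ge2$, $M\ge1$ and $\varepsilon,\delta\in(0,1)$. For all large $n$ there are a length $L$, a finite family of sources $P_\theta$, a coded model class and a training algorithm with the following properties as $n\to\infty$.*

*(i) On every corpus from every $P_\theta$, both $C_D(h)$ and the token-level bound (1) are at most $\varepsilon\log V+o(1)$.*

*(ii) Fix $i\ge1$ and $0\le j\le M$. Consider any predictor that receives $j$ models trained on independent shards and $i-1$ fresh documents. Averaged over $\theta$, its expected risk on the next document is at least*
$$
(1-\varepsilon^{M-j})^{i-1}\log V-o(1),
$$
*where $0^0=1$. For $j=0$, one learner attains this value up to $o(1)$ for every $\theta$.*

For $i=1$, even $M$ independently trained models leave every decoder at the level of random guessing.

The theorem also shows that Section 4.3 is sharp. With $M=1$ and $s=1$, both sides of (5) tend to $\log V$, so the coefficient of the excess certificate cannot be lowered. For large $M$, the learning curve without a model is approximately $\exp(-\varepsilon^Mi)\log V$, and with one model it is at best approximately $\exp(-\varepsilon^{M-1}i)\log V$. The multiplier in (4) therefore has the right order.

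### 5.2 Short Documents and Efficient Predictors

Theorem 4 uses very long documents. Against efficient decoders, short documents suffice and additional checkpoints do not help.

**Proposition 5.** *Suppose that pseudorandom generators exist. Let $V=2$, and let $n\ge\lambda$, $L\ge\lambda^2$ and $M$ be polynomials in the security parameter $\lambda$. There are sources $P_\theta$ and a polynomial-time training algorithm whose models run in polynomial time and have certificate $O(\lambda/L+1/n)$, such that the following holds. Every polynomial-time predictor given $M$ independently trained models has average risk at least $1-o(1)$, although one raw document suffices for risk $O(\lambda/L)$.*

The constructions behind Theorems 1 and 3 thus cannot be made efficient in general.

## 6 Conclusion

We determined how much a token-level certificate guarantees on fresh documents. A single certified model accelerates further learning, but may be useless on its own. Slightly more than $\log n$ checkpoints always contain a predictor that achieves the certified loss on the population.

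These results concern what compression implies, and do not suggest that deployed LLMs behave like our counterexamples. Theorem 1 holds in expectation, and its decoders take exponential time. Its lower bounds use documents whose length is superpolynomial in $n$. It remains open whether fewer checkpoints suffice when $L$ is polynomial in $n$, and which properties of gradient-based training make decoding unnecessary.

## A Proofs of the Upper Bounds

*Proof sketch.*

- Track the code length per document that $\pi_i$ assigns to the hidden corpus. Its decrements telescope, which proves Lemma 2.
- This code length cannot fall below the entropy by much more than $K(h)/n$. This proves Theorem 3.
- Apply Lemma 2 once per checkpoint. Each application reduces the number of documents that a learner needs, until it needs none.

### A.1 Proofs of Lemma 2 and Theorem 3

We use the following case of Finner's inequality [6]. Suppose that each coordinate of $z\in\mathcal X^{s'}$ belongs to exactly $s$ of the index sets $I_a$, and that the functions $F_a$ are nonnegative. Then
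$$
\sum_z\prod_aF_a(z_{I_a})^{1/s}\le\prod_a\Big(\sum_{z_{I_a}}F_a(z_{I_a})\Big)^{1/s}.
$$

*Proof of Lemma 2.* For a distribution $\mu$ on $\mathcal X^s$, let $\Lambda(\mu)=-\frac1s\mathbb E_Z\log\mu(Z)$. The right side of the lemma is $\Lambda(\pi_1)$. By the definition of reweighting,
$$
\Lambda(\pi_i)-\Lambda(\pi_i^+)=\frac1{s_i}\,\mathbb E_Z\log\frac{f_i(y_i\mid Z,y_{<i})}{g_i(y_i\mid y_{<i})}.
$$
In the extension step, each coordinate lies in exactly $s$ cyclic windows. By Finner's inequality, the product that defines $\pi_{i+1}$ has total mass at most one. Hence
$$
-\log\pi_{i+1}(z)\le-\frac1s\sum_{a=1}^{s'}\log\pi_i^+(z_a,\dots,z_{a+s-1}).
$$
Each window of a sample without replacement is again such a sample. Taking expectations and dividing by $s'$ gives $\Lambda(\pi_{i+1})\le\Lambda(\pi_i^+)$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 3.* Let $\pi^h$ be the final distribution for $p=p_h$. Put $Q_h(D)=\mathbb E_{Y,Z}\,\pi^h(Z\mid Y_{\le T})$, where $Z$ is a random ordering of $D$. This is a probability distribution on $\mathcal X^n$. By Lemma 2 and Jensen's inequality, the left side of (3) is at most
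$$
\hat R_D(h)+\tfrac1m\log Q_h(D).
$$
The variable $E=\sum_h2^{-K(h)}Q_h(D)/\mathbf P(D)$ has mean at most one, and for every $h$,
$$
\tfrac1m\log Q_h(D)\le-\hat H+\frac{K(h)+\log E}m.
$$
Markov's inequality gives $E\le1/\delta$ with probability at least $1-\delta$. Jensen's inequality gives $\mathbb E\log E\le0$. ∎

### A.2 The Upper Bound in Theorem 1(a)

We may assume that all $c_j$ are finite. A *predictor* is a positive distribution for a document given a list of other documents, and it may depend on checkpoints. Its risk $r(f)$ is its expected loss per token when all these documents are fresh draws from $P$. The expectation includes the training run. By convexity, the risk of a mixture of predictors is at most the corresponding average of their risks.

Suppose that $f_1,\dots,f_T$ depend only on $h_1,\dots,h_{j-1}$. They are then independent of $D_j$, so giving them samples from $D_j$ in place of fresh documents does not change their risks. Apply Lemma 2 with $p=p_{h_j}$ and $D=D_j$, and take expectations:
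$$
\sum_{i=1}^T\frac{r(g_i)}{s_i}-\frac1m\,\mathbb E\log\pi^{h_j}(Z\mid Y_{\le T})\le\sum_{i=1}^T\frac{r(f_i)}{s_i}+\mathbb E\,\hat R_{D_j}(h_j). \tag{6}
$$

Let $c=\max_jc_j$, and put
$$
\nu=\lfloor\log n\rfloor,\qquad\kappa=\Big\lceil\frac{\nu+M}{M+1}\Big\rceil,\qquad k=2^\kappa.
$$
Then $1\le\kappa\le\nu$ and $k\le4n^{1/(M+1)}$. Say that a predictor has *level* $a$ if it reads at most $2^{a+1}-2$ documents. We need a predictor of level $0$.

**The initial predictor.** Let $Q\propto\sum_h2^{-K_1(h)}p_h^{\otimes n}$. Since $-\log Q(D_1)\le K_1(h_1)+m\hat R_{D_1}(h_1)$, the risks of the $n$ successive conditionals of $Q$ sum to at most $nc$. Let $f^*$ be the average of the first $2^{\nu-\kappa}$ conditionals. It has level $\nu-\kappa$ and risk at most $2kc$, and it uses no checkpoint. If $\kappa=\nu$ we are done, so assume $\kappa<\nu$.

**One descent.** Let $A\subseteq\{\kappa,\dots,\nu-1\}$. For each $a\in A$, let $f^{(a)}$ be a predictor of level $a$ depending only on $h_1,\dots,h_{j-1}$. We claim that $h_j$ yields predictors $g^{(a)}$ of level $a-\kappa$ with
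$$
\sum_{a\in A}r(g^{(a)})\le\sum_{a\in A}r(f^{(a)})+2kc. \tag{7}
$$

Assign to each $a\in A$, in increasing order, a block of $2^{a-\kappa}$ consecutive indices. On this block set $s_i=2^{a+1}\le n$, and let $f_i$ apply $f^{(a)}$ to documents from $z$. Let $g^{(a)}$ be the average of the $g_i$ in the block.

The block ends at an index no larger than $2^{a-\kappa+1}-1$, so $g^{(a)}$ has level $a-\kappa$. The weights $1/s_i$ in each block sum to $1/(2k)$. The second term on the left of (6) is nonnegative, and dropping it gives (7).

**Sharing the cost.** Start with $M$ copies of $f^*$, labelled with the levels $\nu-\kappa,\dots,\nu-\kappa+M-1$. For $j=1,\dots,M-1$, lower by $\kappa$ every label that is at least $\kappa$, as follows.

A copy with label at least $\nu$ is still $f^*$, so it already has its new level. The remaining copies to be lowered have moved at every earlier step, so their labels are distinct. One application of (7) handles all of them.

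After these steps, every label is at most $\max(\kappa-1,\ \nu+M-1-M\kappa)<\kappa$. The risks of the copies sum to at most $2kcM+2kc(M-1)$. Their average therefore has level $\kappa$ and risk at most $4kc$. A final descent with $h_M$ and $A=\{\kappa\}$ gives level $0$ and risk at most $6kc\le24n^{1/(M+1)}c$. ∎

### A.3 The Upper Bounds in Theorem 1(b) and (c)

To bring the factor down to one, we let the sample sizes grow slowly and also use the term that was dropped from (6).

Fix an integer $\rho\ge2$, and put $\eta=1-1/\rho$ and $T=\rho n$. For $U$ uniform on $\{0,\dots,\rho-1\}$, define
$$
s_i=\min\Big\{n,\ 1+\Big\lfloor\frac{i-1+U}\rho\Big\rfloor\Big\}\qquad(0\le i\le T+n).
$$
Let $w_i=\mathbb E_U[1/s_i]$ for $i\ge1$. Then $w_1=1$, $s_i=n$ for $i>T$, and
$$
\sum_{i=1}^{T+n}w_i\le\rho(1+\ln n)+1\le\rho(2+\ln n).
$$

A *learner* is a sequence $q=(q_1,\dots,q_{T+n})$ of predictors in which $q_i$ reads $i-1$ documents. Define $\Phi(q)=\sum_iw_i\,r(q_i)$. Given a learner $q$ depending on $h_1,\dots,h_{j-1}$, we construct a learner $q'$ depending on $h_1,\dots,h_j$ such that
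$$
\Phi(q')+\eta\,r(q_1)\le\Phi(q)+c_j. \tag{8}
$$

**Step 1: a property of the schedule.** For every $1\le u\le T+n$,
$$
\mathbb E_U\sum_{i:\ 1\le i\le u<i+s_i}\frac1{s_i}\ge\eta. \tag{9}
$$
To prove this, let $\sigma$ be the value of $s_u$ when $U=0$. Then $\sigma\le s_u\le\min(\sigma+1,u)$. Put $s_*=s_{u-\sigma}$.

If $0\le a<s_*$, then $a\le s_u-1\le\min(\sigma,u-1)$. The index $i=u-a$ thus satisfies $i\ge1$ and $a<s_*\le s_i\le s_u$, so it contributes at least $1/s_u$ to the sum. The sum is therefore at least
$$
s_*/s_u\ge1-(s_u-s_*)/\sigma.
$$
Each increment $s_i-s_{i-1}$ has mean at most $1/\rho$, so $\mathbb E_U(s_u-s_*)\le\sigma/\rho$. This proves (9).

**Step 2: choosing the predictors to imitate.** Give each pair $(U,i)$ with $1\le i\le T$ the mass $1/(\rho s_i)$ and the deadline $i+s_i\le T+n$. Give slot $1$ the capacity $w_1-\eta$, and give each slot $t=2,\dots,T+n$ the capacity $w_t$.

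By (9), the total mass with deadline at most $u$ does not exceed the capacity of slots $1,\dots,u$. Fill the slots from left to right, taking the pairs in order of deadline and splitting their masses when necessary. Every pair is then placed in slots $t\le i+s_i$.

Let $f_i^U$ be the mixture of the predictors $q_t$, in the proportions in which $(U,i)$ was placed. Each $q_t$ reads the first $t-1$ of the $s_i+i-1$ documents $(z,y_{<i})$. Since risks are nonnegative,
$$
\mathbb E_U\sum_{i=1}^T\frac{r(f_i^U)}{s_i}\le\Phi(q)-\eta\,r(q_1). \tag{10}
$$

**Step 3: imitation.** For each $U$, apply the construction of Section 4.2 to $f^U$ and $p_{h_j}$, obtaining $g_1^U,\dots,g_T^U$. For each model $h$, let $\pi^{h,U}$ be the final distribution obtained from $p_h$. Define
$$
Q^U(\cdot\mid y_{\le T})\propto\sum_h2^{-K_j(h)}\pi^{h,U}(\cdot\mid y_{\le T}),
$$
and let $g_{T+1}^U,\dots,g_{T+n}^U$ be its successive conditionals.

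The kernel $Q^U$ depends only on $h_1,\dots,h_{j-1}$. Its expected loss on $n$ fresh documents therefore equals its expected loss on a random ordering $Z$ of $D_j$. Consequently,
$$
\frac1n\sum_{i>T}r(g_i^U)=-\frac1m\,\mathbb E\log Q^U(Z\mid Y_{\le T})\le\frac1m\,\mathbb E\big[K_j(h_j)-\log\pi^{h_j,U}(Z\mid Y_{\le T})\big].
$$
Combining this with (6) gives
$$
\sum_{i=1}^{T+n}\frac{r(g_i^U)}{s_i}\le\sum_{i=1}^T\frac{r(f_i^U)}{s_i}+c_j.
$$
Set $q_i'=\mathbb E_U[g_i^U/s_i]/w_i$, which is a mixture of predictors. Averaging over $U$ and using convexity and (10) proves (8).

**Step 4: telescoping.** Suppose that the first $M_0<M$ checkpoints give a predictor of risk $r_0$ that reads no documents. Use it for every component of the initial learner, and apply (8) for $j=M_0+1,\dots,M$. Let $g$ be the average of the $M-M_0$ predictors $q_1$ that appear in these inequalities. Since $\Phi\ge0$,
$$
\mathbb E\,R(g)\le\frac\rho{\rho-1}\cdot\frac{\sum_{j>M_0}c_j+\rho(2+\ln n)\,r_0}{M-M_0}. \tag{11}
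$$

For part (c), take $M_0=0$ and the uniform predictor, so that $r_0=\log V$. Put $\xi=(2+\ln n)/M\le1$, $x=\lceil\xi^{-1/2}\rceil$ and $\rho=x+1$. With $\bar c=\frac1M\sum_jc_j\le\log V$, the right side of (11) equals
$$
\bar c+\bar c/x+\xi\,(x+2+1/x)\log V\le\bar c+6\sqrt\xi\,\log V.
$$

For part (b), take $M_0=\lceil\log n\rceil$, so that Appendix A.2 gives $r_0\le48c$. If $M\ge2M_0$, then (11) and $2+\ln n\le3\log n$ give
$$
\Gamma(n,M)\le\Big(1+\frac2\rho\Big)\Big(1+\frac{288\,\rho\log n}M\Big).
$$
Choosing $\rho=\lceil\sqrt{M/\log n}\rceil$ proves the bound. If $\log n\le M<2M_0$, it follows from $\Gamma(n,M)\le48$.

Finally, $\Gamma(n,M)\ge1$, as the uniform source and the class containing only the uniform model show. Hence $\Gamma(n,M)\to1$ when $M/\log n\to\infty$. ∎

## B Proofs of the Lower Bounds

### B.1 The Polynomial Source

A *form* is a homogeneous polynomial. The forms of degree $a$ in $n+1$ variables have dimension $S_a=\binom{n+a}a$, and $S_{a-1}/S_a=a/(n+a)$.

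Given $\varepsilon\in(1/n,1)$, set $d=\lceil\varepsilon n/(1-\varepsilon)\rceil\ge2$. Then
$$
\varepsilon\le\frac{S_{d-1}}{S_d}\le\varepsilon+\frac1n,\qquad\frac{S_{d+M}}{S_d}\le\varepsilon^{-M},\qquad\frac n{S_d}\le\frac2n. \tag{12}
$$
Let $b\ge2$ satisfy $V^b>2(d+M)$. By Bertrand's postulate, there is a prime field $\mathbb F$ with $V^b/2<|\mathbb F|\le V^b$. Write each field element as $b$ tokens.

**The source.** Let $\theta$ be a form of degree $d+M$ over $\mathbb F$. The source $P_\theta$ draws $u$ uniformly from $\mathbb F^{n+1}$. It outputs $u$ followed by the coefficients of $\partial_u^M\theta$, where $\partial_u$ is the formal derivative in direction $u$. Thus $L=b(n+1+S_d)$.

**Training.** Given a corpus with directions $u_1,\dots,u_n$, choose a hyperplane $B$ containing them, by a fixed rule that looks only at the directions. For $u\in B$, we have $(\partial_u^M\theta)|_B=\partial_u^M(\theta|_B)$. The linear system
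$$
\partial_{u_a}^M\varphi=(\partial_{u_a}^M\theta)|_B\qquad(a=1,\dots,n)
$$
therefore has a solution $\varphi$ among the forms of degree $d+M$ on $B$. Its right sides can be read from the corpus. Choose the first solution in a fixed order, and output $h=(B,\varphi)$. This model is a function of the directions and of $\theta|_B$.

**The certificate.** Let $p_h$ be uniform on
$$
\{(u,\psi):u\in B,\ \psi\text{ a form of degree }d,\ \psi|_B=\partial_u^M\varphi\},
$$
followed by token-level smoothing with $\alpha=1/b$. In contexts of probability zero, the model predicts uniformly.

Restriction to $B$ is surjective, and its kernel consists of the multiples of a linear form. The displayed set therefore has $|\mathbb F|^{n+S_{d-1}}$ elements, and it contains every training document. A model is specified by at most $n+1+S_{d+M}$ field elements. By (12),
$$
\hat R_D(h)\le\Big(\varepsilon+\frac3n\Big)\log V+\log\frac b{b-1},\qquad\frac{K(h)}m\le\frac{\varepsilon^{-M}}n\log V. \tag{13}
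$$

**What the models reveal.** Let $\theta$ be uniform, and fix $0\le j\le M$ and $1\le i\le n$. Let $N_{i,j}$ count the monomials of degree $d$ whose first $i-1$ exponents are all smaller than $M-j$. We claim that any predictor given $j$ models and $i-1$ fresh documents has expected risk at least
$$
\Big(1-\frac{i(j+1)}{|\mathbb F|}\Big)\,\frac{n+1+N_{i,j}}{n+1+S_d}\,\Big(\log V-\frac1b\Big). \tag{14}
$$

Let $\omega$ be the product of linear forms defining the $j$ hyperplanes. Reveal all training directions and the residue of $\theta$ modulo $\omega$. This information determines the $j$ models. Conditionally on it, $\theta=\theta_0+\omega\gamma$, where $\theta_0$ is known and $\gamma$ is a uniform form of degree $d+M-j$. The expected log loss is at least the conditional entropy of the $i$-th fresh document given this information and the earlier fresh documents.

Let $v_1,\dots,v_i$ be the fresh directions. The direction $v_i$ contributes $(n+1)\log|\mathbb F|$ to the entropy. With probability at least $1-i(j+1)/|\mathbb F|$, the $i$ directions are linearly independent and avoid all $j$ hyperplanes. Condition on such directions, and choose coordinates $X_1,\dots,X_{n+1}$ in which $\partial_{v_a}=\partial/\partial X_a$ for $a\le i$.

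Since $\omega(v_a)\ne0$, the form $\omega$ has degree exactly $j$ in $X_a$. The characteristic exceeds $d+M$, so with the convention $\deg0=-\infty$,
$$
\partial_{v_a}^M(\omega\gamma)=0\iff\deg_{X_a}(\omega\gamma)<M\iff\deg_{X_a}\gamma<M-j.
$$
The first $t$ fresh derivatives are thus an affine function of $\gamma$. The kernel of its linear part is spanned by the monomials whose first $t$ exponents are smaller than $M-j$.

Passing from $t=i-1$ to $t=i$ removes those of these monomials that are divisible by $X_i^{M-j}$. Division by $X_i^{M-j}$ shows that there are exactly $N_{i,j}$ of them. The $i$-th derivative therefore has conditional entropy $N_{i,j}\log|\mathbb F|$. Since $\log|\mathbb F|\ge b\log V-1$, dividing by $L$ proves (14).

### B.2 The Lower Bounds in Theorem 1

Train each checkpoint on its own shard as above. Take $i=1$ and $j=M$, so that $N_{i,j}=S_d$, and let $b\to\infty$ with $n$ and $M$ fixed. By (14), every decoder has expected risk at least $\log V-o(1)$ for some $\theta$. Together with (13), this gives
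$$
\Gamma(n,M)\ge\Big(\varepsilon+\frac3n+\frac{\varepsilon^{-M}}n\Big)^{-1}\qquad\text{for all }\varepsilon\in(1/n,1).
$$
For $\varepsilon=n^{-1/(M+1)}$, the sum in parentheses is at most $5\varepsilon$. This completes part (a).

Now suppose that $M\le A\log n$ along a sequence with $n\to\infty$. Take $\varepsilon=n^{-1/(2M)}\le2^{-1/(2A)}$. Then $\varepsilon^{-M}/n=n^{-1/2}$, so $\liminf\Gamma(n,M)\ge2^{1/(2A)}>1$. This completes part (b). ∎

### B.3 Proof of Theorem 4

Fix $\varepsilon$ and $M$, and take $b=n$. By (13), the training loss is at most $\varepsilon\log V+o(1)$ and $K(h)/m=O(1/n)$. Since $\Delta\le\log(Vn)$, the second term of (1) is $O(n^{-1/2}\log n)$. This proves (i).

For fixed $a$, we have $S_{d-a}/S_d\to\varepsilon^a$. Inclusion–exclusion gives
$$
\frac{N_{i,j}}{S_d}=\sum_{t=0}^{i-1}(-1)^t\binom{i-1}t\frac{S_{d-t(M-j)}}{S_d}\longrightarrow(1-\varepsilon^{M-j})^{i-1}.
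$$
The lower bound in (ii) now follows from (14).

For $j=0$, predict the direction uniformly, and predict the derivative uniformly among the values consistent with the earlier documents. Mix this distribution equally with the uniform distribution on $\mathcal X$. When the directions are linearly independent, which happens with probability $1-o(1)$, the loss is at most $(n+1+N_{i,0})\,b\log V+1$ for every $\theta$. Otherwise it is at most $L\log V+1$. This attains the stated value. ∎

### B.4 Proof of Proposition 5

Let $G:\{0,1\}^\lambda\to\{0,1\}^{L-\lambda}$ be a pseudorandom generator, and let $\theta$ be uniform on $\{0,1\}^{L-\lambda}$. The source $P_\theta$ outputs $(u,\theta)$ with $u$ uniform on $\{0,1\}^\lambda$. One document reveals $\theta$ and allows risk $O(\lambda/L)$.

Given training prefixes $u_1,\dots,u_n$, the algorithm draws a uniform key $k$. It stores $e_a=u_a\oplus k$ for each $a$, together with $t=\theta\oplus G(k)$. The model generates a document by drawing $u$ and $a$ uniformly and outputting $(u,\ t\oplus G(u\oplus e_a))$. Mix this distribution equally with the uniform one. Its conditionals are computable in polynomial time, and
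$$
\hat R_D(h)\le\frac{\lambda+\log n+1}L,\qquad K(h)\le\lambda n+L.
$$

The strings $e_a$ are uniform and independent of $(k,\theta)$. By a hybrid argument, replacing $G(k)$ by an independent uniform string in each of the $M$ models is undetectable in polynomial time, even given a fresh document $Y$.

After this replacement, $Y$ is uniform and independent of the models. For any predictor $g$, the event $g(Y)\ge2^{\lambda-L}$ then has probability at most $2^{-\lambda}$. If $g$ computes its next-token probabilities in polynomial time, this event can be tested in polynomial time, so its probability is also negligible before the replacement. The average risk of $g$ is therefore at least $(1-o(1))(1-\lambda/L)=1-o(1)$. ∎
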